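\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Mp}{M_{\rm pair}}
\newcommand{\Mpn}{M^{\rm na}_{\rm pair}}
\newcommand{\Ma}{M_{\rm all}}
\newcommand{\Man}{M^{\rm na}_{\rm all}}

\begin{document}

\title{The Cost of Comparing Two Nodes: The Four Regimes of Planted Clustering and Submatrix Localization as Information Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Xu divided the parameter space of planted clustering and submatrix localization into an impossible, a hard, an easy and a simple regime. Their first boundary is information-theoretic, while the other two mark where particular algorithms stop working. We show that all three boundaries are located by one quantity that makes no reference to running time: the number of nodes whose rows must be read to decide whether two given nodes share a cluster.

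Apart from the boundary lines, (1) the \emph{impossible} regime is where no number of rows suffices; (2) the \emph{hard} regime is where one comparison costs as much as recovering every cluster; (3) the \emph{easy} regime is where it costs a power of $n$, yet polynomially less than full recovery; (4) the \emph{simple} regime is where two rows suffice. We find the exact exponents for any number of clusters, for adaptive algorithms in submatrix localization and non-adaptive ones in planted clustering.

For algorithms that crawl the graph adaptively, we prove the same classification when the clusters cover at most half of the nodes. Crawling is then useless in the hard regime. With a bounded number of clusters it saves a polynomial factor throughout the easy regime, and the optimal exponent jumps exactly at the conjectured computational limit. All lower bounds are unconditional.
\end{abstract}

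\section{Introduction}

This paper concerns the two models studied by Chen and Xu~\cite{CX}.
\begin{itemize}
\item \textbf{Planted Clustering:} A graph on $n$ nodes contains $r$ disjoint hidden clusters of size $K$. Edges appear independently, with probability $p$ inside a cluster and $q$ elsewhere.
\item \textbf{Submatrix Localization:} An $n\times n$ matrix of independent standard Gaussians is shifted by $\mu$ on $r$ hidden $K\times K$ blocks, no two of which share a row or a column.
\end{itemize}
We work in the scaling of their phase diagram. Thus $K=\Theta(n^\beta)$, and $p=2q=\Theta(n^{-\alpha})$ or $\mu^2=\Theta(n^{-\alpha})$, for constants $\alpha,\beta\in(0,1)$. The number of clusters is anywhere in the range $2\le r\le n/K$.

Chen and Xu showed that maximum likelihood recovers the clusters when $\beta>\alpha$, a convex relaxation does so when $\beta>(1+\alpha)/2$, and counting common neighbors does so when $\beta>\alpha+1/2$. The first threshold is optimal. The second, their \emph{spectral barrier}, is conjectured to be optimal in polynomial time. The third, their \emph{variance barrier}, was established as the limit of one procedure.

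That procedure has a feature which the other two lack: it compares two nodes after reading only their two rows of the data. Rows are a natural unit of cost, since reading one amounts to interviewing a person or downloading a list of contacts. When two rows are not enough, do three help, or a hundred? Can a single comparison require as many rows as recovering all the clusters? We find that the answers reproduce the entire phase diagram, even though computation is free.

\subsection{Node Queries: The Four Regimes}

Let $\theta:=q$ for planted clustering and $\theta:=\mu^2$ for submatrix localization, and put
\[
\rho:=\frac Kn,\qquad \lambda:=\frac{\theta K^2}{n},\qquad \gamma:=\frac{\theta^2K^2}{n}.
\]
We ignore factors $n^{o(1)}$ in this overview. Whenever full recovery is possible, it takes $1/(\rho\theta)$ rows. The cost of one comparison is as follows, for arbitrary algorithms in submatrix localization and for non-adaptive ones in planted clustering.
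\begin{itemize}
\item \textbf{The Impossible Regime: $\beta<\alpha$}, so $K\theta\to0$. Reading everything does not suffice.
\item \textbf{The Hard Regime: $\alpha<\beta<\frac{1+\alpha}2$}, so $K\theta\to\infty$ and $\lambda\to0$. The cost is $1/(\rho\theta)$, the same as for full recovery.
\item \textbf{The Easy Regime: $\frac{1+\alpha}2<\beta<\alpha+\frac12$}, so $\lambda\to\infty$ and $\gamma\to0$. The cost is $1/(\rho\gamma)$, which is less than for full recovery by the factor $\lambda$.
\item \textbf{The Simple Regime: $\beta>\alpha+\frac12$}, so $\gamma\to\infty$. Two rows suffice.
\end{itemize}
In particular, the cost jumps from $2$ to $n/K$ at the variance barrier. Table~\ref{tab} lists the exponents, together with those for \emph{crawling}, by which we mean adaptive querying of the graph.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
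\hline
& \bf Full recovery & \bf One comparison & \bf One comparison by crawling\\
\hline
\bf Impossible (Thm~\ref{thm:all}) & $\infty$ & $\infty$ & $\infty$\\
\bf Hard (Thms~\ref{thm:hard}, \ref{thm:hardcrawl}) & $1-\beta+\alpha$ & $1-\beta+\alpha$ & $1-\beta+\alpha$ \quad (if $rK\le n/2$)\\
\bf Easy (Thms~\ref{thm:easy}, \ref{thm:easycrawl}) & $1-\beta+\alpha$ & $2-3\beta+2\alpha$ & $1-\beta+(\alpha-\beta/2)_+$ \quad (if $r=O(1)$)\\
\bf Simple (Thm~\ref{thm:simple}) & $1-\beta+\alpha$ & $0$ & $0$\\
\hline
\end{tabular}
\caption{\small An entry $e$ means that the optimal number of queried nodes is $n^{e+o(1)}$. The first two columns hold for every $r\ge2$.}
\label{tab}
\end{table}

For example, take $r=2$ and $\alpha=1/4$, and let $\beta$ decrease. The cost of crawling jumps from $2$ to $n^{1/4}$ at $\beta=3/4$, from $n^{3/8}$ to $n^{5/8}$ at $\beta=5/8$, and from $n$ to infinity at $\beta=1/4$. These are the three thresholds of~\cite{CX}.

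\subsection{Discussions}

\paragraph*{Why the spectral barrier appears.} The following heuristic explains the formulas. Reading $k/\rho$ rows gives access to about $k$ members of a cluster. Their entries test the membership of any other node with signal-to-noise ratio $k\theta$. If the row of that node is also read, it can be correlated with all $n$ of these weak tests, which gives signal-to-noise ratio $\lambda k\theta$. The second route beats the first exactly when $\lambda\gg1$.

\paragraph*{Graphs vs.\ matrices.} The two models have identical phase diagrams in~\cite{CX}. Adaptive queries separate them. An edge of a sparse graph changes the odds of a common cluster by a constant factor, so it can be worth following. No single entry of the Gaussian matrix is that informative.

\paragraph*{Several clusters vs.\ one.} With $r=1$, two degrees settle the comparison throughout the easy regime, while the proof of Theorem~\ref{thm:hardcrawl} still applies in the hard regime. The intermediate cost therefore comes from telling clusters apart. This parallels the observation in~\cite{CX} that convex relaxation gains polynomially over counting only when $r\ge2$.

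\subsection{Related Work}

\paragraph*{Sampled Rows} The closest work we know is by Yun, Lelarge and Prouti\`ere~\cite{YLP}. They observe randomly chosen columns of a block model with a fixed number of linear-size clusters, and find different thresholds for classifying the sampled nodes and for classifying all nodes. Their setting is the edge $\beta=1$ of the diagram, which contains no hard regime and on which the jump $n/K$ is a constant. Even, Giraud and Verzelen~\cite{EGV} determine the minimax separation for Gaussian mixtures with many components; the rows of a Gaussian matrix form such a mixture. Neither result concerns adaptive queries.

\paragraph*{Other Query Models} Queries to single entries are studied for planted clique and dense subgraphs in~\cite{RS,HMP}, and for clustering in~\cite{MS}. Basu et al.~\cite{BMOT} consider a noisy neighborhood oracle for exact recovery, with budgets linear in $n$. Clustering oracles for bounded-degree graphs~\cite{GKLMS} answer local questions using random walks. Lower bounds in that setting go back to the birthday argument of Goldreich and Ron~\cite{GR}, which we use in Section~\ref{sec:birthday}.

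\paragraph*{The Spectral Barrier} This barrier is known to limit low-degree polynomials for a single planted cluster~\cite{SW,SoW}, and local algorithms on locally tree-like graphs~\cite{Mon,HWX}. The principle that it governs the amplification of weak side information is familiar from robust reconstruction on trees~\cite{JM}. Our lower bounds apply to arbitrary functions of the queried rows, and the explored graph may have many cycles.

\subsection{Paper Organization and Notation}

Section~\ref{sec:main} states the theorems, and Section~\ref{sec:future} lists what remains open. The upper bounds are proved in Section~\ref{sec:upper}, and the lower bounds in Sections~\ref{sec:lower} and~\ref{sec:crawl}.

We write $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. The notation $a\doteq b$ means $a=n^{o(1)}b$, and ``w.h.p.'' means with probability $1-o(1)$. Implied constants may depend on $\alpha$, $\beta$ and a fixed $\epsilon>0$. Inside each regime, the limits of $K\theta$, $\lambda$ and $\gamma$ stated above hold at a polynomial rate.

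\section{Main Results}\label{sec:main}

Let $A$ be the adjacency matrix or the Gaussian matrix. As in~\cite{CX}, rows and columns of the Gaussian matrix are called left and right nodes, and nodes outside all clusters are called \emph{isolated}. We set $Y^*_{uv}=1$ if $u$ and $v$ belong to the same cluster or block, and $Y^*_{uv}=0$ otherwise. The model parameters are known.

\begin{definition}[Node Queries]
A query to a node reveals all entries of $A$ that involve it. In submatrix localization, both left and right nodes may be queried. An algorithm may be randomized and has unlimited computing power. It is \emph{non-adaptive} if it chooses its queries before seeing any entry.
\end{definition}

\begin{definition}[Query Complexities]
Fix distinct nodes $i,j$, which in submatrix localization are left nodes. Let $\Mp$ be the least $m$ such that some algorithm with at most $m$ queries decides whether $i$ and $j$ share a cluster, with error probability at most $1/3$ for every $Y^*$. Define $\Ma$ in the same way for the task of outputting $Y^*$. Let $\Mpn$ and $\Man$ be the non-adaptive versions. The value is $\infty$ if there is no such algorithm.
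\end{definition}

The constant $1/3$ plays no role. Our algorithms err with probability $o(1)$, and our lower bounds for comparison show that the advantage over guessing is $o(1)$.

\subsection{The Impossible Regime and the Cost of Full Recovery}

We begin with the benchmark against which a single comparison will be measured.

\begin{theorem}[Impossible; Full Recovery]\label{thm:all}
In both models, $\Mp=\Ma=\infty$ if $\beta<\alpha$, and $\Ma\doteq\Man\doteq 1/(\rho\theta)$ if $\beta>\alpha$.
\end{theorem}

Full recovery thus obeys one formula across the hard, easy and simple regimes.

\subsection{The Hard Regime: One Comparison Costs as Much as All}

\begin{theorem}[Hard]\label{thm:hard}
In the hard regime, $\Mpn\doteq1/(\rho\theta)$ in both models, and $\Mp\doteq1/(\rho\theta)$ in submatrix localization.
\end{theorem}

We prove the lower bound by telling the algorithm the cluster of every node it queries. For a crawler this is too generous, since it can query neighbors of $i$ and read off their clusters. The next theorem needs a different argument, and is our main technical result.

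\begin{theorem}[Hard, Crawling]\label{thm:hardcrawl}
For planted clustering in the hard regime with $rK\le n/2$, we have $\Mp\doteq1/(\rho q)$.
\end{theorem}

\paragraph*{Comparison to previous work} The proof expands the likelihood ratio over subgraphs connected to $i$ and $j$. The second-moment estimate for small subgraphs is of the kind used by Sohn and Wein~\cite{SoW} against low-degree polynomials. There, a degree bound excludes the large subgraphs. Here we show that an adaptive crawler cannot exploit them, whatever function of its observations it computes.

\subsection{The Easy Regime: Scanning and Crawling}

Above the spectral barrier, groups of sampled rows can be recognized as belonging to one cluster long before an unsampled node can be classified. Algorithm~\ref{alg:scan} uses this. For a set $B$ of $k$ non-isolated nodes, $b_c$ of which lie in cluster $c$, define its \emph{purity} as $Q(B):=\sum_cb_c^2/k^2$. The statistics used in Steps 2 and 3 are given in Section~\ref{sec:scan}.

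\begin{algorithm}[h]
\caption{Scanning Sampled Rows}\label{alg:scan}
\begin{enumerate}
\item Let $k=\lceil\gamma^{-1}\log^2n\rceil$. Query $i$, $j$ and a random set $R$ of $\lceil1.1k/\rho\rceil$ other (left) nodes. Identify the isolated ones by their row sums and discard them. Answer no if $i$ or $j$ is discarded.
\item Accept each $k$-subset of $R$ with estimated purity at least $0.99$. Choose a maximal family of accepted sets whose pairwise intersections have size at most $k/2$.
\item Assign each of $i,j$ to the set in this family that best matches its row. Answer yes if the two sets agree.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Easy]\label{thm:easy}
In the easy regime, $\Mpn\doteq1/(\rho\gamma)$ in both models, and $\Mp\doteq1/(\rho\gamma)$ in submatrix localization.
\end{theorem}

In a graph with few clusters one can do better, by growing a tree of non-isolated nodes from each of $i$ and $j$. The parameters of Algorithm~\ref{alg:crawl} are set in Section~\ref{sec:crawlup}.

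\begin{algorithm}[h]
\caption{Crawling}\label{alg:crawl}
\begin{enumerate}
\item Query $i$ and $j$, and answer no if a degree shows that one is isolated. Choose disjoint random sets $W_1,\dots,W_t,W_1',\dots,W_t',W$ of other nodes.
\item Let $B_0=\{i\}$. For $s=1,\dots,t$, query the neighbors of $B_{s-1}$ in $W_s$, and let $B_s$ consist of the non-isolated ones. Construct $B_t'$ from $j$ and $W_1',\dots,W_t'$ in the same way.
\item Query the nodes of $W$ adjacent to both $B_t$ and $B_t'$. Count the non-isolated ones, divide by $|B_t||B_t'|$, and compare with a threshold.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Easy, Crawling]\label{thm:easycrawl}
For planted clustering in the easy or the hard regime, and for every $r\ge2$,
\begin{equation}\label{eq:crawl}
\Mp\ \ge\ n^{-o(1)}\,\frac1\rho\Big(1\vee\frac1{q\sqrt K}\Big).
\end{equation}
In the easy regime with $r=O(1)$, this bound is attained up to a factor $n^{o(1)}$.
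\end{theorem}

\paragraph*{Comparison to previous work} Putting $K=\Theta(n)$ in $1/(\rho\gamma)$ and $1/(\rho q)$ gives $1/(nq^2)$ and $1/q$, the two thresholds of~\cite{YLP}. For Gaussian data with $rK=n$, the upper bound $1/(\rho\gamma)$ agrees with the guarantee for exact $k$-means in~\cite{EGV}. Their converse ranges over arbitrary mean vectors, so it does not apply to submatrices. Sampling followed by exhaustive search also appears in~\cite{RS,HMP,MS}.

\subsection{The Simple Regime: Two Rows}

For completeness we record the guarantee for the common-neighbor statistic, which is due to~\cite{CX}.

\begin{theorem}[Simple]\label{thm:simple}
In the simple regime, $\Mpn\le2$ in both models.
\end{theorem}

Theorems~\ref{thm:hard}, \ref{thm:easy} and~\ref{thm:easycrawl} supply a converse that covers all algorithms. Once $\beta<\alpha+1/2$, even $(n/K)^{1-\epsilon}$ adaptively chosen rows give a vanishing advantage.

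\section{Discussion and Future Work}\label{sec:future}

We have shown that the spectral and variance barriers are thresholds for the amount of data needed to compare two nodes. This does not prove the hardness conjectures of~\cite{CX}, which concern running time.

Two cases of crawling remain open. We expect Theorem~\ref{thm:hardcrawl} to hold up to $rK=n$, but our proof hides a cluster among isolated nodes, and for $rK>n/2$ we prove only~\eqref{eq:crawl}. In the easy regime with growing $r$, we only place $\Mp$ between~\eqref{eq:crawl} and $n^{o(1)}/(\rho\gamma)$. This suffices for the classification into regimes, but leaves the exponent undetermined. It would also be interesting to know how many rows a polynomial-time algorithm needs. Algorithm~\ref{alg:crawl} is efficient, whereas Algorithm~\ref{alg:scan} is not.

\section{Proofs of the Upper Bounds}\label{sec:upper}

Let $X_{uv}:=(A_{uv}-q)/\sqrt q$ for graphs and $X_{uv}:=A_{uv}$ for Gaussian matrices. Then $\E X_{uv}=\sqrt\theta\,Y^*_{uv}$ and $\E X_{uv}^2\le2$. All tail estimates in this section are Bernstein's inequality for sums of independent Bernoulli variables, or the standard Gaussian and chi-square bounds.

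\subsection{Proof of Theorem~\ref{thm:simple}}

The sum $\sum_{w\ne i,j}X_{iw}X_{jw}$ has variance at most $4n$. Its mean is at least $\theta(K-2)$ if $i$ and $j$ share a cluster, and is zero otherwise. By Chebyshev's inequality, thresholding at $\theta K/2$ errs with probability $O(1/\gamma)$. \qed

\subsection{Upper Bounds in Theorems~\ref{thm:all}, \ref{thm:hard} and~\ref{thm:hardcrawl}}\label{sec:allup}

It suffices to bound $\Man$. Let $k=\lceil\theta^{-1}\log^2n\rceil$, which is $o(K)$. Query two disjoint random sets $R,R'$ of $\lceil1.1k/\rho\rceil$ nodes each; in submatrix localization take $R$ on the left and $R'$ on the right. W.h.p.\ each set contains between $k$ and $1.2k$ nodes of every cluster.

Consider $k$-subsets $B\subseteq R$ and $B'\subseteq R'$, with cluster counts $b_c$ and $b_c'$. The average of $X/\sqrt\theta$ over $B\times B'$ is within $0.01$ of $\sum_cb_cb_c'/k^2$ for all such pairs, except with probability $2n^{2k}e^{-\Omega(k^2\theta)}=o(1)$. Accept $(B,B')$ if this average is at least $0.99$. Pairs contained in one cluster are accepted. Conversely, an accepted pair has $\sum_cb_cb_c'\ge0.98k^2$, which forces $b_c,b_c'\ge0.98k$ for a common \emph{dominant} cluster $c$.

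The first sets of two accepted pairs share at least $(1.96-1.2)k>k/2$ nodes if the dominant clusters agree, and at most $0.04k$ otherwise. Choose a maximal family of accepted pairs whose first sets pairwise share at most $k/2$ nodes. It contains exactly one pair $(B_c,B_c')$ for each cluster.

For each node outside $R\cup R'$, average its entries of $X/\sqrt\theta$ over $B_c$, or over $B'_c$ if it is a left node. These entries have not been used so far. Thresholding at $1/2$ decides membership in cluster $c$ with error $e^{-\Omega(k\theta)}$, so w.h.p.\ all these nodes are classified correctly. Finally, classify the nodes of $R\cup R'$ by averaging over the $(1-o(1))K$ unsampled members of each cluster. \qed

\subsection{Upper Bound in Theorem~\ref{thm:easy}}\label{sec:scan}

We analyze Algorithm~\ref{alg:scan}. Here $k\gamma\ge\log^2n$, $k\theta\to0$ and $k=o(K)$. W.h.p.\ $R$ contains between $k$ and $1.2k$ nodes of every cluster. A row sum decides whether a node is isolated with error $e^{-\Omega(\lambda)}$, so we may analyze the version in which Step~1 is exact. Let $W$ be the set of unqueried nodes of the graph, or the set of all right nodes. Each cluster has $(1+o(1))K$ members in $W$.

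\paragraph*{Estimating purity.} For submatrix localization let $T(B):=k^{-1}\sum_{w\in W}(\sum_{u\in B}A_{uw})^2$. This is a chi-square variable with $n$ degrees of freedom and noncentrality $\theta KkQ(B)=o(n)$. We estimate $Q(B)$ by $(T(B)-n)/(\theta Kk)$.

For planted clustering let $T(B)$ count the nodes of $W$ with at least two neighbors in $B$. Put
\[
\varphi(b):=\P\{\mathrm{Bin}(b,2q)+\mathrm{Bin}(k-b,q)\ge2\}.
\]
The increment $\varphi(b+1)-\varphi(b)$ is $q$ times the probability of exactly one success in the other $k-1$ trials. Since $kq\to0$, it equals $(1+o(1))q^2(k+b)$, uniformly in $b$. Summing and using $\sum_cb_c=k$, we get
\[
\E T(B)=|W|\varphi(0)+(1+o(1))Kk^2q^2\big(1+Q(B)/2\big),\qquad \mathrm{Var}\,T(B)=O(nk^2q^2).
\]
We estimate $Q(B)$ by $2(T(B)-|W|\varphi(0))/(Kk^2q^2)-2$.

In either model the estimate is off by more than $0.01$ with probability at most $2e^{-\Omega(k^2\gamma)}$. This allows a union bound over at most $n^k$ sets. Hence sets contained in one cluster are accepted, and every accepted set has at least $0.98k$ nodes in one cluster. As in Section~\ref{sec:allup}, Step~2 returns exactly one set per cluster. It does not use the rows of $i$ and $j$.

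\paragraph*{Assigning $i$ and $j$.} Let $v\in\{i,j\}$ lie in cluster $c$, whose members in $W$ form the set $W_c$, and let $B$ be a set in the family. The estimates on $s_w$ below hold w.h.p.\ for all $k$-subsets $B$ at once, by a union bound and $K\theta\gg\log n$.

In submatrix localization put $s_w:=\sum_{u\in B}A_{uw}$. Then $\sum_{w\in W_c}s_w=\mu K(b_c+o(k))$ and $\sum_{w\in W}s_w^2=O(nk)$. Given the sampled rows, $\sum_wA_{vw}s_w$ is Gaussian with mean $\theta K(b_c+o(k))$ and variance $O(nk)$.

In planted clustering let $s_w$ indicate that $w$ has a neighbor in $B$. Then $\sum_{w\in W_c}s_w=Kq(k+b_c+o(k))$ and $\sum_{w\in W}s_w=O(nkq)$. Given the sampled rows, $\sum_w(A_{vw}-q)s_w$ has mean $Kq^2(k+b_c+o(k))$ and variance $O(nkq^2)$.

In both cases the statistic determines $b_c/k$ to within $0.1$, except with probability $e^{-\Omega(k\gamma)}$. Since $b_c/k$ is at least $0.98$ or at most $0.02$, a union bound over the $2r$ tests completes the proof. \qed

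\subsection{Upper Bound in Theorem~\ref{thm:easycrawl}}\label{sec:crawlup}

Fix a small $\epsilon>0$ and let $k:=n^\epsilon(1\vee(q\sqrt K)^{-1})$, so that $kq\to0$. Choose a constant $t$ with $g:=k^{1/t}\le n^{-\epsilon}Kq$. In Algorithm~\ref{alg:crawl} take
\[
|W_s|=|W_s'|=\lceil g/(\rho q)\rceil,\qquad |W|=\lceil n^\epsilon/(\rho k^2q^2)\rceil.
\]
All these sizes are $o(n)$. W.h.p.\ each cluster occupies a $(1+o(1))\rho$ fraction of each set, and degrees identify all isolated nodes. We again analyze the version in which this identification is exact. Different stages then use disjoint sets of node pairs.

Suppose $B_{s-1}$ has size $b=O(k)$, with a fraction $f(c)$ in cluster $c$. The nodes of $W_s$ in cluster $c$ join $B_s$ independently, each with probability $(1+o(1))bq(1+f(c))$. So w.h.p.\ $B_s$ has $(1+o(1))gb(1+f(c))$ nodes in cluster $c$, and this stage makes $O(gb/\rho)$ queries. The fractions evolve by $f\mapsto(1+f)/(r+1)+o(1)$. Therefore $|B_t|=\Theta(k)$, and its fractions are
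\[
f_t(c)=\frac1r+(r+1)^{-t}\Big(\1\{i\text{ is in cluster }c\}-\frac1r\Big)+o(1).
\]
The same holds for the fractions $f_t'$ of $B_t'$, with $j$ in place of $i$.

W.h.p.\ Step~3 makes $O(n^\epsilon/\rho)$ queries, and its count equals
\[
(1+o(1))\,\rho|W||B_t||B_t'|q^2\sum_c(1+f_t(c))(1+f_t'(c)).
\]
The factor before the sum is known and has order $n^\epsilon$. The sum is $r+2+\frac1r+(r+1)^{-2t}(Y^*_{ij}-\frac1r)+o(1)$. As $r$ and $t$ are bounded, the count determines $Y^*_{ij}$. The total number of queries is $O(k/\rho)$ w.h.p., and we abort if this budget is exceeded. Since $\epsilon$ is arbitrary, the claim follows. \qed

\section{Proofs of the Lower Bounds by Revealing Labels}\label{sec:lower}

First suppose $\beta<\alpha$. Take an assignment in which $i$ and $j$ share a cluster, and exchange $i$ with a node of another cluster. This changes the laws of $O(K)$ entries, so the Kullback--Leibler (KL) divergence is $O(K\theta)=o(1)$. By Pinsker's inequality, $\Mp=\Ma=\infty$. From now on $\beta>\alpha$. All lower bounds are proved under priors on $Y^*$, so we may assume that algorithms are deterministic.

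\subsection{A Game with Extra Information}\label{sec:game}

We treat both models at once. For submatrix localization we let the left and right clusters coincide, regard $(A_{uv},A_{vu})$ as one observation attached to $\{u,v\}$, and let a query reveal both a row and a column. A diagonal entry depends only on whether its node is isolated. The game below discloses this for every queried node, so we ignore the diagonal.

Each pair now carries an observation with law $P_1$ inside a cluster and $P_0$ elsewhere. Put $L:=dP_1/dP_0$ and $\xi:=L-1$. For graphs, $L$ equals $2$ on an edge and $(1-2q)/(1-q)$ on a non-edge. For Gaussian data, $\log L$ has variance $2\theta$ and mean $\pm\theta$. In both cases, under $P_0$,
\begin{equation}\label{eq:moments}
\E\xi=0,\qquad \E[1/L]=O(1),\qquad \E\big[\xi^2(1+L+1/L)\big]=O(\theta).
\end{equation}

\paragraph*{The prior.} We use a partite prior, as is common in average-case reductions~\cite{BB}, because it combines exact cluster sizes with independence. Let $N:=\lfloor n/K\rfloor\ge r$. Form $K$ groups of $N$ nodes, and let the leftover nodes be isolated. Each group receives the labels $1,\dots,N$ through a bijection. Label $c\le r$ means membership in cluster $c$, and larger labels mean isolated.

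The first group contains $i$ and another fixed node $i'$. The second contains $j$, which has label~$1$. The labels of $(i,i')$ are $(1,2)$ under $\P_+$ and $(2,1)$ under $\P_-$. All other labels in these two groups are fixed and known. The remaining bijections are independent and uniform. Thus $i$ and $j$ share a cluster under $\P_+$ but not under $\P_-$.

\paragraph*{The game.} Initially the first two groups are \emph{open} and the others are \emph{closed}. The nodes $i$ and $i'$ are queried for free, without disclosing their labels. Each of at most $m$ further queries, to a new node $v$, has three steps.
\begin{enumerate}
\item If the group of $v$ is closed, the label of $v$ is announced.
\item The unread entries involving $v$ are revealed.
\item If the group of $v$ is closed and now has at least $N/2$ queried nodes, all its labels are announced and it becomes open.
\end{enumerate}
Any ordinary algorithm can be run in this game.

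For a positive square matrix $w$, let $\nu_w$ be the law on bijections $\pi$ from its rows to its columns given by $\nu_w(\pi)\propto\prod_cw(c,\pi(c))$. Under either hypothesis, every revealed entry has an endpoint with a known label. Hence the closed groups are independent given the transcript. In a closed group, the bijection from the unused labels to the $\Theta(N)$ unqueried nodes has law $\nu_\pm:=\nu_{w_\pm}$. Here $w_\pm(c,x)=1$ for $c>r$, and for $c\le r$,
\[
w_\pm(c,x)=\prod_uL(A_{ux}),
\]
where $u$ ranges over the nodes whose rows have been revealed and whose label under $\P_\pm$ is $c$.

If a $d\times d$ matrix $w$ has entries in $[1/\kappa,\kappa]$, exchanging two values of $\pi$ changes its weight by a factor at most $\kappa^4$. Consequently
\begin{equation}\label{eq:marginal}
\kappa^{-4}/d\ \le\ \nu_w\{\pi(c)=x\}\ \le\ \kappa^4/d .
\end{equation}

Put $k:=(1+m\rho)\log^2n$. Call a state of the game \emph{regular} if all weights $w_\pm$ lie in $[1/\kappa,\kappa]$ and each label is carried by at most $k$ queried nodes.

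\begin{lemma}\label{lem:regular}
Suppose $m\le n^{-\epsilon}/(\rho\theta)$. There is a constant $\kappa$ such that, under both $\P_+$ and $\P_-$, w.h.p.\ every state of the game is regular.
\end{lemma}
\begin{proof}
We have $k\theta\le n^{-\epsilon'}$ for some $\epsilon'>0$. Condition on all labels, and fix $c\le r$ and a node $x$. Consider the entries $A_{ux}$ for the successive nodes $u\ne i,i'$ of label $c$ that are queried before $x$. Each is unread when $u$ is chosen, so they form an initial segment of an i.i.d.\ sequence with law $P_0$ or $P_1$. Up to the first irregular state, $w_\pm(c,x)$ involves at most the first $k$ of them, and possibly one of $A_{ix},A_{i'x}$.

In the Gaussian case, the partial sums of the corresponding values of $\log L$ have mean and variance $O(n^{-\epsilon'})$. In the graph case, the non-edges contribute a factor $1-o(1)$, and there are at most $\lceil5/\epsilon'\rceil$ edges except with probability $O(n^{-5})$. A union bound over $(c,x)$ shows that, for a suitable $\kappa$, w.h.p.\ the first irregularity is not caused by a weight.

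In a regular state, a query in a closed group has label $c$ with conditional probability $O(1/N)$, by~\eqref{eq:marginal}. At most $2+2m/N$ groups are ever open, and each has one node of label $c$. Up to the first irregular state, the count of label $c$ is therefore stochastically dominated by $2+2m/N+\mathrm{Bin}(m,O(1/N))$. This exceeds $k$ with probability $o(1/n)$.
\end{proof}

\subsection{Lower Bound in Theorem~\ref{thm:all}}

Let $m\le n^{-\epsilon}/(\rho\theta)$, so that $k+2+2m/N=o(K)$. If the final state is regular, some closed group has not used label $1$. An estimator of $Y^*$ must name the node of this group that shares a cluster with $j$. By~\eqref{eq:marginal}, it does so with conditional probability $O(1/N)=o(1)$. \qed

\subsection{Lower Bounds in Theorems~\ref{thm:hard} and~\ref{thm:easy}}\label{sec:KL}

The matrices $w_+$ and $w_-$ differ only in rows $1$ and $2$. The next lemma, proved in the appendix, shows that such a change has little effect on the other labels.

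\begin{lemma}\label{lem:match}
Let $w,w'\in[1/\kappa,\kappa]^{d\times d}$, $d\ge2$, agree outside row $a$. Suppose $|w'(a,x)/w(a,x)-1|\le\eta_x$ for all $x$, and put $\bar\eta:=(d^{-1}\sum_x\eta_x^2)^{1/2}$. With constants depending only on $\kappa$:
\begin{itemize}
\item[(i)] $|\nu_{w'}(\pi)/\nu_w(\pi)-1|=O(\eta_{\pi(a)}+\bar\eta)$ for every $\pi$;
\item[(ii)] for $c\ne a$, the two laws of $\pi(c)$ are within $O(\bar\eta/d)$ in total variation;
\item[(iii)] for every $v$, the two laws of $\pi^{-1}(v)$ are within $O((\eta_v+\bar\eta)/d)$ in total variation.
\end{itemize}
\end{lemma}

Stop the game at the first irregular state. For a node $x$ in an initially closed group $G$, define
\[
\delta_x:=|L(A_{ix})-L(A_{i'x})|,\qquad \Delta_G^2:=\frac1N\sum_{x\in G}\delta_x^2 .
\]
By~\eqref{eq:moments}, $\E_+\delta_x^2=O(\theta)$. While the game runs, $w_+(c,x)/w_-(c,x)=1+O(\delta_x)$ for $c=1,2$. We apply Lemma~\ref{lem:match} once for each of these two rows that is present. Part~(i) and~\eqref{eq:marginal} give
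\begin{equation}\label{eq:chi}
\chi^2(\nu_+\|\nu_-)=O(\Delta_G^2).
\end{equation}
We now bound the conditional KL divergence of each step, using that it is at most the $\chi^2$ divergence.

\paragraph*{The initial rows.} On each closed group, the rows of $i$ and $i'$ have the same joint law under both hypotheses, by the symmetry between labels $1$ and $2$. Only four other entries change their law, so this step contributes $O(\theta)$.

\paragraph*{Announcing labels.} By Lemma~\ref{lem:match}(iii) and the lower bound in~\eqref{eq:marginal}, Step~1 for a node $v\in G$ contributes $O((\delta_v^2+\Delta_G^2)/N)$. By~\eqref{eq:chi}, Step~3 contributes $O(\Delta_G^2)$. We charge the latter equally to the at least $N/2$ queried nodes of $G$.

\paragraph*{Revealing a row.} Let $v$ have label $c$. Its unread entries can have different laws under the two hypotheses only if $c\le r$, and only on closed groups in which $c$ is unused. Fix such a group $G$, and let $p_\pm$ be the laws of $\pi(c)$. Relative to the product of copies of $P_0$, the entries have density $h_\pm=\sum_xp_\pm(x)L(A_{vx})$. Jensen's inequality gives $1/h_-\le\sum_yp_-(y)/L(A_{vy})$. With $z:=p_+-p_-$, the $\chi^2$ divergence is therefore at most
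\[
\sum_yp_-(y)\,\E_{P_0}\Big[\frac{(\sum_xz_x\,\xi(A_{vx}))^2}{L(A_{vy})}\Big]=O(\theta\|z\|_2^2).
\]
Here we used~\eqref{eq:moments}; each cross term vanishes because one of its two indices differs from $y$.

If $c\in\{1,2\}$, then~\eqref{eq:chi}, data processing and~\eqref{eq:marginal} give $\|z\|_2^2=O(\Delta_G^2/N)$. There are at most $2k$ such rows. Otherwise Lemma~\ref{lem:match}(ii) gives $\|z\|_2^2\le\|z\|_1^2=O(\Delta_G^2/N^2)$. The contributions of different groups add, by independence, and $\theta N^{-1}\E_+\sum_G\Delta_G^2=O(\theta^2K/N)=O(\gamma)$.

\paragraph*{Conclusion.} Let $S$ be the set of nodes queried while their groups were closed, and let $G(v)$ be the group of $v$. By the chain rule, the KL divergence between the stopped transcripts is
\begin{equation}\label{eq:KL}
O\Big(\theta+(k+m\rho)\gamma+\rho\,\E_+\sum_{v\in S}\big(\delta_v^2+\Delta_{G(v)}^2\big)\Big).
\end{equation}
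For a non-adaptive algorithm, $S$ lies in a fixed set of size $m$, so the expectation is $O(m\theta)$. For an adaptive algorithm with Gaussian data, it is at most $2m\,\E_+\max_x\delta_x^2=O(m\theta\log n)$.

In the easy and hard regimes $\gamma=n^{-\Omega(1)}$. Hence in both cases~\eqref{eq:KL} is $o(1)$ whenever
\[
m\le\frac{n^{-\epsilon}}{\rho\,(\gamma\vee\theta)} .
\]
By Lemma~\ref{lem:regular} the game is stopped with probability $o(1)$. Pinsker's inequality now shows that the two error probabilities sum to at least $1-o(1)$. Since $\gamma=\lambda\theta$, the maximum $\gamma\vee\theta$ is $\gamma$ in the easy regime and $\theta$ in the hard regime. \qed

\subsection{Lower Bound in Theorem~\ref{thm:easycrawl}}\label{sec:birthday}

For graphs $\delta_x\le2$, so the expectation in~\eqref{eq:KL} is $O(m)$ for every algorithm. This gives $\Mp\ge n^{-o(1)}/\rho$, which proves~\eqref{eq:crawl} when $\alpha\le\beta/2$.

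Now let $\alpha>\beta/2$ and $m\le n^{-\epsilon}/(\rho q\sqrt K)$, so that $k^2q^2K\to0$. Keep the priors $\P_\pm$. By Lemma~\ref{lem:regular}, w.h.p.\ the algorithm queries at most $2k$ nodes with label $1$ or $2$. We run it in a second game, and stop it if it exceeds this number.

Disclose at the outset the positions of all labels other than $1$ and $2$, and all entries with an endpoint outside clusters $1$ and $2$. Each group has one remaining pair of nodes, with a sign that tells which of the two has label~$1$. The sign of the pair of $j$ is known, that of the pair of $i$ is the hypothesis, and the others are independent and uniform. The law of the $2\times2$ block between two pairs depends only on the product of their signs. The probability that the block is nonzero does not depend on the signs, and is at most $6q$. Call two pairs \emph{linked} if their block is nonzero.

Let a query reveal all blocks at a pair. Call a pair \emph{discovered} if it contains $i$ or $j$, has been queried, or is linked to a queried pair. A \emph{collision} occurs when a query reveals a new link to an already discovered pair. The expected number of discovered pairs is $O(kKq)$, so a collision has probability $O(k\cdot q\cdot kKq)=o(1)$.

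Without collisions, the revealed links form a forest in which the pairs of $i$ and $j$ lie in different trees. Flip all signs in the tree of $i$. This preserves the probability of every revealed block, zero or not, and exchanges the hypotheses. Every collision-free transcript is thus equally likely under $\P_+$ and $\P_-$, which proves~\eqref{eq:crawl}. \qed

\section{Proof of the Lower Bound for Crawling in the Hard Regime}\label{sec:crawl}

We show that a crawler cannot notice when one or two known nodes are added to a cluster.

Let $\mathcal V$ be a set of $n'\in[n/3,n]$ nodes, and let $R$ consist of one or two further nodes. For $\ell\le K$, let $\Q_\ell$ be the following law. Draw a uniform $\ell$-subset $C\subseteq\mathcal V$, and then a graph on $R\cup\mathcal V$ with edge probability $2q$ inside $C$ and $q$ elsewhere. Fix $K'\in\{K-2,K-1\}$. Define $\P$ like $\Q_{K'}$, but with edge probability $2q$ throughout $R\cup C$.

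\begin{proposition}\label{prop:add}
In the hard regime, let $f\in\{0,1\}$ be the output of an adaptive algorithm that knows $R$ and makes at most $n^{-\epsilon}/(\rho q)$ queries. Then $|\E_\P f-\E_{\Q_{K'}}f|=o(1)$, uniformly over such algorithms.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:hardcrawl}}

Fix clusters $3,\dots,r$ so that they avoid $i$ and $j$. Let $\mathcal N(a,b)$ be the model in which $i,j$ are isolated, and clusters $1$ and $2$ are uniform disjoint sets of sizes $a$ and $b$ among the remaining nodes. Write $\approx$ when the acceptance probabilities of two models differ by $o(1)$ for all algorithms with $n^{-\epsilon}/(\rho q)$ queries.

Given one of these two clusters, the other is uniform in a set of at least $n-rK-3\ge n/3$ nodes, and all entries outside this set and $R$ can be simulated. So Proposition~\ref{prop:add} applies to either cluster. Adding $i$ and $j$ to cluster $1$ of $\mathcal N(K-2,K)$ gives a valid prior $\mathcal S$ under which they share a cluster. Adding $j$ to cluster $1$ and then $i$ to cluster $2$ of $\mathcal N(K-1,K-1)$ gives a valid prior $\mathcal D$ under which they do not. We may also shrink a cluster by one node, by conditioning on a uniformly chosen member and taking it as $R$. Therefore
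\[
\mathcal S\approx\mathcal N(K-2,K)\approx\mathcal N(K-2,K-1)\approx\mathcal N(K-1,K-1)\approx\mathcal D .
\]
This proves the lower bound. The upper bound was proved in Section~\ref{sec:allup}. \qed

\subsection{Proof of Proposition~\ref{prop:add}}

We may assume $\epsilon<\alpha$. We may also assume that the algorithm first queries $R$, and then a set $S\subseteq\mathcal V$ of at most $m:=\lfloor n^{-\epsilon}/(\rho q)\rfloor$ nodes. Fix an even integer $s>2/\epsilon$, and put
\[
k:=20\rho\,m\,n^{1/s},\qquad J:=\lceil100k\rceil .
\]
Then $k\to\infty$, $Jq\to0$ and $J=o(K)$. Since $f$ can be replaced by $1-f$, it suffices to prove $\E_\P f\ge\E_{\Q_{K'}}f-o(1)$.

For a pair $e$ write $L_e=1+\xi_e$ for $L(A_e)$. For $V\subseteq\mathcal V$ define
\[
\Phi(V):=\sum_H\prod_{e\in H}\xi_e,
\]
where $H$ ranges over the graphs on $R\cup V$ in which every component meets $R$. Expand the likelihood ratio against $G(n'+|R|,q)$, and sort the terms by the set of nodes connected to $R$. This gives
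\[
\prod_{e\subseteq R\cup C}L_e=\sum_{V\subseteq C}\Phi(V)\prod_{e\subseteq C\setminus V}L_e .
\]
Let $I(C):=\1\{|S\cap C|\le2J\}$. Multiply the last identity by $fI(C)$, take expectations under the unplanted graph, and average over $C$. After renaming $C\setminus V$ as $C$, we obtain
\begin{equation}\label{eq:expand}
\E_\P f\ \ge\ \E_\P[fI(C)]=\sum_{t=0}^{K'}\E_{\Q_{K'-t}}[f\,\Psi_t],
\end{equation}
where, with $T$ denoting the transcript,
\[
\Psi_t:=a_t\,\E_{\Q_{K'-t}}\Big[\sum_{V\subseteq\mathcal V\setminus C,\ |V|=t}\Phi(V)\,I(V\cup C)\ \Big|\ T,C\Big],
\qquad a_t:=\frac{\binom{n'}{K'-t}}{\binom{n'}{K'}}\le(4\rho)^t .
\]
Norms of $\Psi_t$ are taken under $\Q_{K'-t}$. Given $C$, all the variables $\xi_e$ that occur in $\Psi_t$ are independent, with the law they have under $P_0$.

We need three lemmas. The first says that the crawler is very unlikely to hit the cluster often. The second handles small $t$. The third handles large $t$, and rests on the query budget.

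\begin{lemma}\label{lem:hit}
For every $\ell\le K$, we have $\Q_\ell\{|S\cap C|\ge J\}\le e^{-2J}$.
\end{lemma}

\begin{lemma}\label{lem:small}
There is a constant $c_1$ such that $\big\|\Psi_t\,\1\{|S\cap C|\le J\}\big\|_2\le(c_1\lambda)^{t/2}$ for $1\le t\le J$.
\end{lemma}

\begin{lemma}\label{lem:large}
For every $t$, we have $\|\Psi_t\|_s\le2^{1-t}e^k$.
\end{lemma}

Note that $\Phi(\emptyset)$ is $1$ if $|R|=1$, and is $1+\xi_R$ if $|R|=2$. Since $\E|\xi_R|=2q$, Lemma~\ref{lem:hit} shows that the term $t=0$ of~\eqref{eq:expand} is $\E_{\Q_{K'}}f-o(1)$. For $1\le t\le J$ we split according to whether $|S\cap C|\le J$, and use Cauchy--Schwarz on the complementary event. The three lemmas give
\[
\sum_{t\ge1}\|\Psi_t\|_1\ \le\ \sum_{t=1}^J\Big[(c_1\lambda)^{t/2}+e^{-J}2^{1-t}e^k\Big]+\sum_{t>J}2^{1-t}e^k=o(1).
\]
This proves the proposition. \qed

\medskip
The proofs of the lemmas use two elementary facts. First, under $P_0$ we have $\E\xi=0$, $\E\xi^d\ge0$ and $1\le\E L^d\le1+2^dq$ for all integers $d\ge0$. So if $Z$ is a product of $b\le1/q$ independent copies of $L$, then $\E Z^d=1+O(bq)$ for $d\le s$. The binomial theorem then gives $\E(Z-1)^d=O(bq)$ for $2\le d\le s$, and hence
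\begin{equation}\label{eq:column}
\E\big(1+y(Z-1)\big)^s\le1+O(y^2bq)\qquad\text{for }0\le y\le1 .
\end{equation}
Second, let $(F_a)_{a\in\mathcal A}$ be random variables, and let $\mathcal A'\subseteq\mathcal A$ be a random set of size at most $M$. However $\mathcal A'$ depends on the variables, H\"older's inequality gives
\begin{equation}\label{eq:select}
\Big\|\sum_{a\in\mathcal A'}|F_a|\Big\|_s\le M^{1-1/s}\,|\mathcal A|^{1/s}\max_a\|F_a\|_s .
\end{equation}
Through this inequality, adaptivity costs only a factor $n^{1/s}$ per selected node.

\subsubsection{Proof of Lemma~\ref{lem:hit}}

Assume $\ell\ge J$. For a $J$-subset $B\subseteq\mathcal V$, let $\mathcal E_B$ be the event that the first $J$ queried members of $C$ are the nodes of $B$. On this event, no pair inside $C\setminus B$ has been read when the last node of $B$ is chosen. Given $C\supseteq B$, the probability of $\mathcal E_B$ is thus unchanged if those pairs have edge probability $q$. Also $\Q_\ell\{B\subseteq C\}\le(3\rho)^J$. Writing $\E_0$ for expectation under the unplanted graph, we get
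\[
\Q_\ell(\mathcal E_B)\le(3\rho)^J\,\E_0\big[\1\{B\subseteq S\}F_B\big],\qquad
F_B:=\E_C\Big[\prod_{e\subseteq C,\ e\cap B\ne\emptyset}L_e\ \Big|\ C\supseteq B\Big].
\]

To bound $\E_0F_B^s$, take independent copies $C_1,\dots,C_s$ of $C$, each conditioned to contain $B$. A node outside $B$ that lies in only one copy contributes a factor $1$. Hence
\[
\E_0F_B^s\le(1+2^sq)^{J^2}\ \E\exp\Big(2^sqJ\sum_{a<b}|(C_a\cap C_b)\setminus B|\Big).
\]
Each overlap is hypergeometric with mean at most $3K^2/n$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable~\cite[Theorem~4]{Hoe}. By H\"older's inequality and $Jq\to0$, the last expectation is $\exp(O(qJK^2/n))=\exp(O(\lambda J))$. So $\|F_B\|_s\le e^{o(J)}$.

Now apply~\eqref{eq:select}, with $M=m^J/J!$ and $|\mathcal A|\le n^J/J!$. We obtain
\[
\sum_B\Q_\ell(\mathcal E_B)\le\frac{(3\rho\,m\,n^{1/s})^J}{J!}\,e^{o(J)}\le\frac{k^J}{J!}\le\Big(\frac e{100}\Big)^J\le e^{-2J}. \tag*{\qed}
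\]

\subsubsection{Proof of Lemma~\ref{lem:small}}

If $t\le J$ and $|S\cap C|\le J$, then $I(V\cup C)=1$ for every $V$. On this event, $\Psi_t$ is the conditional expectation of $a_t\sum_V\Phi(V)$. By Jensen's inequality it suffices to bound the second moment of the latter, which does not involve the algorithm.

The edge set of $H$ determines $V$, distinct monomials are orthogonal, and $\E\xi^2\le2q$. Each $H$ contains a spanning forest with $t$ edges and one node of $R$ in each tree. There are $|R|(t+|R|)^{t-1}$ such forests on $R\cup V$. The second moment is therefore at most
\[
(4\rho)^{2t}\cdot\frac{n^t}{t!}\cdot2(t+2)^{t-1}(2q)^t(1+2q)^{(t+2)^2}\le(c_1\,n\rho^2q)^t=(c_1\lambda)^t,
\]
where we used $tq\le Jq\to0$. \qed

\subsubsection{Proof of Lemma~\ref{lem:large}}

Condition on $C$; the sets $B$, $B'$ and $D$ below are subsets of $\mathcal V\setminus C$. Given the transcript, the unread entries keep their independent laws, so a monomial containing an unread pair has conditional mean zero. For disjoint $B$ and $D$, let $\Phi(B,D)$ be the part of $\Phi(B\cup D)$ that comes from graphs with no edge inside $D$. Splitting $V$ into its queried and unqueried nodes gives
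\[
\Psi_t=a_t\sum_{B\subseteq S}I(B\cup C)\sum_{D\cap S=\emptyset,\ |D|=t-|B|}\Phi(B,D).
\]
The range of the inner sum depends on $S$. We remove this dependence with the identity $\1\{D\cap S=\emptyset\}=\sum_{B'\subseteq D\cap S}(-1)^{|B'|}$. Since $I(B\cup C)=0$ for $|B|>2J$, it follows that
\begin{equation}\label{eq:incl}
|\Psi_t|\le a_t\sum_{\substack{B,B'\subseteq S\text{ disjoint}\\|B|\le2J}}|F_{B,B'}|,\qquad
F_{B,B'}:=\sum_{\substack{D\supseteq B',\ D\cap B=\emptyset\\|D|=t-|B|}}\Phi(B,D).
\end{equation}
The polynomials $F_{B,B'}$ do not depend on the algorithm.

Fix $B$ and $B'$ with $|B|\le2J$, and put $h:=|B|+|B'|\le t$. The polynomial $F_{B,B'}$ is a sum of distinct monomials. In each of them, every edge meets $R\cup B$, and each of the $t-h$ nodes of $D\setminus B'$ has at least one edge. So $(8\rho)^{t-h}F_{B,B'}$ consists of some of the terms in the expansion of
\[
\widetilde F:=\prod_e(1+\xi_e)\ \prod_x\Big(1+8\rho\Big[\prod_{u\in R\cup B}(1+\xi_{ux})-1\Big]\Big).
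\]
Here $e$ ranges over the pairs inside $R\cup B\cup B'$ that meet $R\cup B$, and $x$ ranges over $\mathcal V\setminus(C\cup B\cup B')$.

All coefficients of $\widetilde F$ and all moments of $\xi$ are nonnegative, and $s$ is even. Deleting terms can therefore only decrease the $L^s$ norm. The factors of $\widetilde F$ are independent, and the first product has at most $(2J+2)(h+2)$ of them. By~\eqref{eq:column},
\[
(8\rho)^{t-h}\|F_{B,B'}\|_s\le\|\widetilde F\|_s\le\exp\Big(O\big((Jq+n\rho^2q)(h+2)\big)\Big)=e^{o(1)(h+2)} ,
\]
where the $o(1)$ is uniform in $t$, $B$ and $B'$.

Among the at most $(2n)^h/h!$ pairs $(B,B')$ with a given $h$, at most $(2m)^h/h!$ lie in $S$. Applying~\eqref{eq:select} to~\eqref{eq:incl} for each $h$, we conclude that for large $n$,
\[
\|\Psi_t\|_s\le\sum_{h=0}^t(4\rho)^t(8\rho)^{h-t}\,\frac{(2mn^{1/s})^h}{h!}\,e^{o(1)(h+2)}
\le2^{1-t}\sum_{h\ge0}\frac{(20\rho\,m\,n^{1/s})^h}{h!}=2^{1-t}e^k. \tag*{\qed}
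\]

\appendix
\section{Proof of Lemma~\ref{lem:match}}

Let $g(x):=w'(a,x)/w(a,x)\in[\kappa^{-2},\kappa^2]$. Then $\nu_{w'}(\pi)/\nu_w(\pi)=g(\pi(a))/\E_{\nu_w}g(\pi(a))$. By~\eqref{eq:marginal} and Cauchy--Schwarz, the denominator is $1+O(\bar\eta)$. This proves~(i).

For the other parts we use a recursive coupling, a standard device for proving decay of correlations. Fix a row $c$. Consider two matrices in $[1/\kappa,\kappa]^{d\times d}$ that differ only in one column, or only in one row other than $c$. Let $\varepsilon_d$ be the supremum of the total variation distance between the resulting laws of $\pi(c)$. We claim that $\varepsilon_d=O(1/d)$. Put $b:=\kappa^4$.

Suppose the matrices differ in a row $a'\ne c$. By~\eqref{eq:marginal}, the two values of $\pi(a')$ can be coupled to agree with probability at least $1/b$. When they agree, so do the conditional laws of $\pi$. When they are $y\ne y'$, the conditional laws are given by two minors of order $d-1$. After column $y'$ of the first is identified with column $y$ of the second, the minors differ in one column. Undoing this identification costs at most $b/(d-1)$. The conditional laws of $\pi(c)$ are thus within $\varepsilon_{d-1}+b/(d-1)$.

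Suppose instead that the matrices differ in a column $x$, and couple the two values of $\pi^{-1}(x)$ in the same way. One of them equals $c$ with probability at most $2b/d$. If they are distinct and neither is $c$, then after an identification the minors differ in one row other than $c$.

In both cases $\varepsilon_d\le(1-1/b)\,\varepsilon_{d-1}+2b/(d-1)$. Since $\varepsilon_1=0$, the claim follows.

Return to $w$ and $w'$. They give the same conditional law $\nu^y$ given $\pi(a)=y$. For any column $y_0$,
\[
\nu_{w'}-\nu_w=\sum_yz_y(\nu^y-\nu^{y_0}),\qquad z_y:=\nu_{w'}\{\pi(a)=y\}-\nu_w\{\pi(a)=y\}.
\]
By~(i) and~\eqref{eq:marginal}, $|z_y|=O((\eta_y+\bar\eta)/d)$, and so $\sum_y|z_y|=O(\bar\eta)$. By the claim and the identification above, the laws of $\pi(c)$ under $\nu^y$ and $\nu^{y_0}$ are within $O(1/d)$. This proves~(ii).

For~(iii) choose $y_0\ne v$. If $y\ne v$, the two minors differ in one column other than $v$. The claim, applied to their transposes, shows that the laws of $\pi^{-1}(v)$ are within $O(1/d)$. The remaining term $y=v$ contributes at most $|z_v|$. \qed

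\end{document}
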